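# Locating the cost frontier from finitely many extremiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extremile-based cost frontiers are indexed by a real order $s\ge 1$ and are meant to be read at several orders. We ask how much finitely many of them reveal about the full frontier at a given output level. For compactly supported costs, the sharp upper bound that they imply defines a pooled frontier. Suppose that the conditional cost density is continuous and positive inside its support, is bounded at the upper end, and satisfies a von Mises condition with tail index $\rho$ at the frontier. We show that the error of the pooled frontier is then, within constant factors, that of a single frontier whose order is the *sum* of the pooled orders, however these are spaced. If no order dominates the sum and the average order diverges, the ratio of the two errors tends to $2^{1/\rho}\Gamma(1+1/\rho)$. We also study the plug-in estimator. When the free disposal hull estimator from $n$ observations has a Weibull limit, pooling the empirical frontiers of orders $1,\dots,m$ gives the same limit as soon as $m/\sqrt n\to\infty$.

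*Key words* : cost function, expected minimum, extremile, moment problem, Müntz system, partial identification.

## 1 Introduction

Consider firms that use a single input $X\ge 0$ to produce outputs $Y\in\mathbb R^q_+$. For a level $y$ with $\mathbb P(Y\ge y)>0$, write $F_y=1-\bar F_y$ for the distribution function of $X$ given $Y\ge y$. Under free disposability, the full cost frontier $\varphi(y)$ is the lower endpoint of this distribution. Its natural estimator is the free disposal hull (FDH) $\hat\varphi(y)=\min\{X_i: Y_i\ge y\}$, which is determined by a single observation. This has motivated the study of partial frontiers such as

$$\varphi_s(y)=\int_0^\infty\{\bar F_y(x)\}^s\,dx. \tag{1}$$

For an integer $s$, this is the expected minimum input function of Cazals *et al.* (2002). Daouia and Gijbels (2011) allow every real $s\ge1$. Their extremile-based cost function of level $\gamma\le 1/2$ is $\xi_\gamma=\varphi_{s(\gamma)}$, where $s(\gamma)=\log(1/2)/\log(1-\gamma)$. We refer to $s$ as the order.

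Daouia and Gijbels (2011) observe that the infinite sequence $\varphi_1(y),\varphi_2(y),\dots$ determines $F_y$. They also suggest that a manager compare the cost of a firm with just a few extremiles. This raises a question: how well do finitely many extremiles, taken together, locate $\varphi(y)$? The one of highest order is the closest to $\varphi(y)$, so the others might seem redundant. On the other hand, real orders can be packed into a short interval, so one might hope to extrapolate from them with great precision.

In this paper we show that the relevant quantity is the sum $\Sigma$ of the orders. Let $\psi_S(y)$ be the supremum of the frontier values compatible with $\{\varphi_s(y):s\in S\}$. For compactly supported costs satisfying condition (A) of Section 3, which involves a tail index $\rho$, we prove that

$$c\,\{\varphi_\Sigma(y)-\varphi(y)\}\le\psi_S(y)-\varphi(y)\le C\,\{\varphi_\Sigma(y)-\varphi(y)\}$$

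for every finite $S\subset[1,\infty)$, with constants that do not depend on $S$. Thus the first $m$ expected minima are worth one of order about $m^2$, and any $k$ extremiles with orders in $[1,2]$ are worth one of order about $k$. When $\max S/\Sigma\to0$ and the average order diverges, the ratio of the two errors has the limit $2^{1/\rho}\Gamma(1+1/\rho)$. Under a further condition on the upper tail, we also obtain the limit when the average order stays bounded.

The closest statistical work is by Kadane (1971) and Mallows (1973). They turned questions about expected order statistics into power moment problems, and Mallows derived sharp bounds on the distribution function. In our terms they treat $S=\{1,\dots,m\}$. For that set, $\psi_S-\varphi$ is a Christoffel function at an endpoint, whose asymptotics are known for power-type weights (see Danka and Totik, 2018). Daouia *et al.* (2012) take a different route and correct an order-$m$ frontier by means of an extreme-value model.

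Sums of exponents are familiar in approximation theory through the inequality of Newman (1976) and its relatives. In particular, for uniform costs our lower bound is a Nikolskii-type inequality of the kind given by Borwein and Erdélyi (1995, Section 6.1). For Lebesgue measure, Borwein *et al.* (1994) solve the corresponding least squares problem for arbitrary exponents, and Stefánsson (2011) obtains Bessel limits for the orthogonal functions. Those results do not give $\psi_S$, which solves a one-sided $L^1$ problem with a general weight. For general real orders the nonnegative combinations need not be sums of squares, and orthogonal polynomials are no longer available. To our knowledge, the distribution-free bound, the two-sided bound for every tail index, and the exact limit for arbitrary real orders are new. The use of Blaschke products goes back to Newman, and rescaling to an extremal problem for entire functions is a standard device.

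Section 2 defines the pooled cost function and records its classical properties. Section 3 contains the main results. Section 4 deals with nonparametric estimation, Section 5 gives two explicit examples, and Section 6 concludes.

## 2 The pooled cost function

We fix $y$ and drop it from the notation. A *cost law* is a compactly supported distribution on $[0,\infty)$. We assume throughout that $F=F_y$ is a cost law, with endpoints $\varphi\le\omega$ and quantiles $Q_\gamma=F^{-1}(\gamma)$. Then (1) is finite for all $s>0$. Unless stated otherwise, $S$ is a nonempty finite subset of $[1,\infty)$, with $k$ elements and sum $\Sigma$.

**Definition 1.** *The pooled cost function associated with $S$ is*

$$\psi_S=\inf\Big\{\sum_{s\in S}c_s\varphi_s:\ \sum_{s\in S}c_s=1,\quad \sum_{s\in S}c_su^s\ge0\ \text{ for all } u\in[0,1]\Big\}.$$

The weights $c_s$ may be negative. By (1) we have $\varphi\le\psi_S\le\varphi_{\max S}$, and enlarging $S$ cannot increase $\psi_S$.

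It is convenient to work on the scale of the cumulative hazard. Let $\mu$ be the image of Lebesgue measure on $(\varphi,\omega)$ under $x\mapsto-\log\bar F(x)$. This is a finite measure on $(0,\infty)$, and

$$M(t):=\mu((0,t))=Q_{1-e^{-t}}-\varphi .$$

Write $L_\nu(s)=\int e^{-st}\nu(dt)$ for the Laplace transform of a measure $\nu$. Let $\mathcal E_S$ be the real span of the functions $e^{-st}$, $s\in S$. Call $p\in\mathcal E_S$ *admissible* if $p(0)=1$ and $p\ge0$ on $[0,\infty)$. Then

$$\varphi_s-\varphi=L_\mu(s),\qquad \psi_S-\varphi=\lambda(S,\mu):=\inf\Big\{\int p\,d\mu:\ p\in\mathcal E_S\text{ admissible}\Big\}. \tag{2}$$

Conversely, let $\nu$ be a finite measure on $[0,\infty)$ and let $E$ be a standard exponential variable. Then $\nu([0,E))$ has a cost law with lower endpoint $\nu(\{0\})$. Its extremile of order $s$ is $\mathbb E\,\nu([0,E/s))=L_\nu(s)$.

We use Descartes' rule for exponential sums (Pólya and Szegő, 1976, Part V, Problem 77). It says that the number of real zeros of a nonzero sum, counted with multiplicity, is at most the number of sign changes among its coefficients, arranged by exponent. The next two propositions are instances of the classical Markov–Krein theory.

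**Proposition 1.** *The value $\psi_S$ is the supremum of the lower endpoints of all cost laws whose extremiles of orders $s\in S$ agree with those of $F$. If $F$ has infinite support, every point of $[0,\psi_S)$ is such an endpoint.*

*Proof.* All these laws have the same $\psi_S$, so their lower endpoints are at most $\psi_S$. Let $\mathcal C\subset\mathbb R^k$ be the convex cone of vectors $(L_{\mu'}(s))_{s\in S}$, where $\mu'$ ranges over the finite measures on $(0,\infty)$. Its closure contains $\mathbf 1=(1,\dots,1)$. Its dual cone consists of the coefficient vectors of those $p\in\mathcal E_S$ that are nonnegative on $[0,\infty)$. Put $v=(L_\mu(s))_{s\in S}$ and $\lambda=\lambda(S,\mu)$.

Suppose that $v$ is not interior to $\mathcal C$. Then $\int p\,d\mu=0$ for some nonzero $p\ge0$. By Descartes' rule, $\mu$ is carried by $j\le(k-1)/2$ points, so $F$ has finite support. Some nonzero combination of $2j+1$ of the exponentials has double zeros at these points. It has no other zero, so a multiple of it is admissible. Hence $\lambda=0$, and $F$ itself attains the supremum.

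Suppose now that $v$ is interior. Then $v-\epsilon\mathbf 1\in\mathcal C$ for small $\epsilon>0$, so $\lambda>0$. Since $\int p\,d\mu\ge\lambda p(0)$ for all nonnegative $p\in\mathcal E_S$, the bipolar theorem puts $v-\lambda\mathbf 1$ in the closure of $\mathcal C$. By convexity, $v-\lambda'\mathbf 1$ is interior to $\mathcal C$ for every $\lambda'<\lambda$, and so it is represented by some $\mu'$. For $-\varphi\le\lambda'<\lambda$, the measure $(\varphi+\lambda')\delta_0+\mu'$ gives a cost law with the required extremiles and lower endpoint $\varphi+\lambda'$. $\square$

So $\psi_S$ is the best partial frontier that can be built from these extremiles: a function of $(\varphi_s)_{s\in S}$ that never falls below the full frontier must be at least $\psi_S$.

**Proposition 2.** *Let $S\subset(0,\infty)$ have $2l+1$ elements and let $\mu$ be any finite measure on $(0,\infty)$. There is a finitely supported measure $\nu$ on $[0,\infty)$ such that*

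*(i) $L_\nu=L_\mu$ on $S$ and $\nu(\{0\})=\lambda(S,\mu)$;*

*(ii) $L_\nu(\sigma)\le L_\mu(\sigma)$ whenever $\sigma>0$ exceeds an even number of elements of $S$.*

*If $\mu$ has infinite support, then $\nu$ has exactly $l$ atoms in $(0,\infty)$, and the infimum in (2) is attained by the admissible $p$ with double zeros at these atoms.*

*Proof.* The two cases in the preceding proof apply unchanged. If $v$ is not interior, take $\nu=\mu$. Otherwise, consider the Chebyshev system $u^{s-\min S}$, $s\in S$, on $[0,1]$. Each interior point of its moment cone is represented by positive masses at $l$ interior points and at $u=1$ (Karlin and Studden, 1966, Chapter II, the upper principal representation). Setting $u=e^{-t}$ gives a measure $\nu$ with atoms at $0,t_1,\dots,t_l$ and with $L_\nu=L_\mu$ on $S$.

Every admissible $p$ satisfies $\int p\,d\mu=\int p\,d\nu\ge\nu(\{0\})$. Equality holds for the $p$ with double zeros at the $t_i$ and $p(0)=1$, which exists and is admissible by Descartes' rule. This proves (i).

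For (ii), let $\sigma\notin S$. Choose a nonzero $g\in\mathcal E_{S\cup\{\sigma\}}$ that vanishes at $0$ and has double zeros at the $t_i$. These $2l+1$ zeros are all that Descartes' rule allows, so the coefficients of $g$ are nonzero and alternate in sign. Moreover, $g$ does not change sign on $(0,\infty)$, where it has the sign of its most slowly decaying term. Normalize the coefficient of $e^{-\sigma t}$ to be $1$. The parity assumption gives $g\ge0$ on $[0,\infty)$, whence $L_\mu(\sigma)-L_\nu(\sigma)=\int g\,d(\mu-\nu)=\int g\,d\mu\ge0$. $\square$

For equally spaced orders $S=\{s,s+h,\dots,s+2lh\}$, the optimal $p$ is $e^{-st}$ times the square of a polynomial in $e^{-ht}$. Therefore

$$\psi_S=\min\Big\{\sum_{i,j=0}^l b_ib_j\,\varphi_{s+(i+j)h}:\ \sum_{i=0}^l b_i=1\Big\}. \tag{3}$$

This is the sequence transformation of Shanks (1955), and Aitken's $\Delta^2$ formula when $l=1$.

## 3 Distance to the full cost function

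Our first result needs no regularity of $F$.

**Theorem 1.** *For each $b>0$ there is a constant $C_b$, depending only on $b$, such that for every cost law and every $S$,*

$$0\le\psi_S-\varphi\le C_b\sup_{0<s\le\Sigma}\Big(\frac s\Sigma\Big)^b(\varphi_s-\varphi).$$

The right-hand side is the error at order $\Sigma$, except that lower orders also enter, discounted by any power we choose. The proof rests on the following lemma, in which $\|\nu\|_b=\sup_{0<\sigma\le1}\sigma^bL_\nu(\sigma)$.

**Lemma 1.** *Let $S\subset(0,\infty)$ be a finite set with sum $1$ and largest element $\delta$, and let $\mu$ be a finite measure on $(0,\infty)$. There are a subset $S'\subset S$ with sum at least $\max(1/3,1-2\delta)$ and a finite measure $\nu$ on $[0,\infty)$ such that*

$$\lambda(S,\mu)\le\nu(\{0\}),\qquad\|\nu\|_b\le C_b\|\mu\|_b .$$

*If $\delta<1$, then also, for $\operatorname{Re}z\ge1$,*

$$|L_\nu(1/z)-L_\mu(1/z)|\le(\|\mu\|_b+\|\nu\|_b)\,|z|^{2b}\,|B(z)|,\qquad B(z)=\prod_{s\in S'}\frac{1-s-s(z-1)}{1-s+s(z-1)}. \tag{4}$$

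*Proof.* We first arrange the orders in close pairs. From each interval $[2^{-i-1}\delta,2^{-i}\delta)$, $i\ge0$, that contains an odd number of elements of $S$, delete one. The deleted elements sum to at most $2\delta$. The remaining set $S'=\{s_1<\dots<s_{2l+1}=\delta\}$ has sum at least $\max(\delta,1-2\delta)\ge1/3$, and $s_{2i}\le2s_{2i-1}$ for $1\le i\le l$.

Let $\nu$ be given by Proposition 2 for $S'$. Then $\nu(\{0\})=\lambda(S',\mu)\ge\lambda(S,\mu)$. If $s_{2i-1}<\sigma\le s_{2i}$, we have $L_\nu(\sigma)\le L_\nu(s_{2i-1})=L_\mu(s_{2i-1})\le L_\mu(\sigma/2)$. Every other $\sigma\le\delta$ is covered by Proposition 2 (ii). Hence

$$L_\nu(\sigma)\le L_\mu(\sigma/2)\le2^b\|\mu\|_b\,\sigma^{-b}\qquad\text{for }0<\sigma\le\delta. \tag{5}$$

Put $K=\|\mu\|_b+\|\nu\|_b$, which is finite. If $\operatorname{Re}z\ge1$, then $\operatorname{Re}(1/z)\ge|z|^{-2}$. The analytic function $z^{-2b}\{L_\nu(1/z)-L_\mu(1/z)\}$ is therefore bounded by $K$ on this half-plane. It vanishes at the points $1/s$, $s\in S'$, and $B$ is the Blaschke product of the half-plane with these zeros. Schwarz's lemma gives (4).

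It remains to bound $\|\nu\|_b$. For real $z\in[1,1/\delta]$, each factor of $B(z)$ has the form $(1-x)/(1+x)$ with $s(z-1)\le x\le1$. Thus $0\le B(z)\le e^{-2(z-1)/3}$. Choose $z_0\ge2$, depending only on $b$, such that $z^{2b}e^{-2(z-1)/3}\le1/2$ for all $z\ge z_0$. Using (5) when $\sigma\le\delta$ and (4) when $\sigma>\delta$, we find

$$L_\nu(\sigma)\le2^b\|\mu\|_b\,\sigma^{-b}+K/2\qquad\text{for }0<\sigma\le1/z_0 .$$

For $1/z_0<\sigma\le1$, we use $L_\nu(\sigma)\le L_\nu(1/z_0)$. Altogether, $\|\nu\|_b\le(2z_0)^b\|\mu\|_b+K/2$, that is, $\|\nu\|_b\le\{2(2z_0)^b+1\}\|\mu\|_b$. $\square$

*Proof of Theorem 1.* Replace $S$ by $S/\Sigma$ and $\mu$ by its image under $t\mapsto\Sigma t$. This leaves $\lambda(S,\mu)$ unchanged and turns $\|\mu\|_b$ into the supremum in the theorem. Now apply Lemma 1, noting that $\nu(\{0\})\le L_\nu(1)\le\|\nu\|_b$. $\square$

A converse requires some regularity, since $\psi_S=\varphi$ when $F$ has at most $(k+1)/2$ support points. We use the following von Mises condition.

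**(A)** *The law $F$ has a density $f$ that is continuous and positive on $(\varphi,\omega)$ and bounded near $\omega$, and $(x-\varphi)f(x)/F(x)\to\rho\in(0,\infty)$ as $x\downarrow\varphi$.*

Here $\rho$ is the usual Weibull tail index, which equals $1+q$ in the standard case of a joint density with a jump at the frontier. Write $\alpha=1/\rho$. Under (A), $\mu$ has the positive continuous density $w(t)=e^{-t}/f(\varphi+M(t))$, and $tw(t)/M(t)\to\alpha$ as $t\downarrow0$. Hence $M$ is regularly varying at $0$ with index $\alpha$. Karamata's theorem for Laplace transforms and Potter's bounds (Bingham *et al.*, 1987, Sections 1.5 and 1.7) then give

$$L_\mu(s)\sim\Gamma(1+\alpha)M(1/s)\ \text{ as }s\to\infty,\qquad L_\mu(s)\le C(r/s)^bL_\mu(r)\ \text{ for }0<s\le r,\ r\ge1. \tag{6}$$

In (6), $b>\alpha$ is arbitrary and $C$ depends on $F$ and $b$.

**Theorem 2.** *Under (A) there are constants $c,C>0$, depending only on $F$, such that the following hold for every $S$.*

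*(i) $c\,(\varphi_\Sigma-\varphi)\le\psi_S-\varphi\le C\,(\varphi_\Sigma-\varphi)$.*

*(ii) For each $\eta\in(0,1]$, some cost law has the same extremiles of orders $s\in S$ as $F$ and has lower endpoint $\varphi+\eta c\,(\varphi_\Sigma-\varphi)$. The increments of its quantile function lie between $1-\eta$ and $1+\eta$ times those of $F$.*

We need a compactness property of exponential sums. Put $\|p\|_*=\int_0^\infty|p(t)|(1+t)^{-1}dt$.

**Lemma 2.** *Consider finite sets $S\subset(0,\infty)$ with sum $1$.*

*(i) There are absolute constants $C,t_0>0$ such that every $p\in\mathcal E_S$ satisfies*

$$|p(0)|\le C\|p\|_*,\qquad\|p\|_*\le2\int_{t_0}^\infty|p(t)|\,\frac{dt}{t}.$$

*(ii) Let $p_i\in\mathcal E_{S_i}$, with $\|p_i\|_*$ bounded and $\max S_i\to0$. A subsequence converges locally uniformly to an entire function $p_\infty$ such that $r\mapsto p_\infty(r^2)$ has exponential type at most $2\sqrt2$.*

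*Proof.* For $p(t)=\sum c_se^{-st}$, define the rational function $R(z)=\sum c_sz/(1+sz)$. It equals $\int_0^\infty e^{-t/z}p(t)\,dt$ when $\operatorname{Re}z>0$, and it equals $\sum_{j\ge0}p^{(j)}(0)z^{j+1}$ when $|z|<1/\max S$. If $\operatorname{Re}z\ge1$, then $(1+t)|e^{-t/z}|\le(1+t)e^{-t/|z|^2}\le|z|^2$, so

$$|R(z)|\le|z|^2\|p\|_* . \tag{7}$$

The function $R(z)(2-z)^{-2}\prod_{s\in S}(1+sz)/\{1+s(2-z)\}$ has no pole in $\operatorname{Re}z\le1$ and vanishes at infinity. On the line $\operatorname{Re}z=1$ we have $2-z=\bar z$, so there its modulus is at most $\|p\|_*$. The maximum principle yields

$$|R(z)|\le|2-z|^2\,\|p\|_*\prod_{s\in S}\Big|1+\frac{2s(1-z)}{1+sz}\Big|\qquad\text{for }\operatorname{Re}z\le1. \tag{8}$$

On $|z|=1/2$, the product is at most $\prod(1+6s)\le e^6$. Cauchy's estimate gives

$$|p^{(j)}(0)|\le C2^j\|p\|_*,\qquad j\ge0. \tag{9}$$

Hence $|p(t)|\le Ce^{2|t|}\|p\|_*$. For a small absolute $t_0$ we get $\int_0^{t_0}|p|\le\|p\|_*/2$, and (i) follows.

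In the setting of (ii), the product in (8) tends locally uniformly to $|e^{2(1-z)}|$. By (7), (8) and Montel's theorem, a subsequence of the $R_i$ converges locally uniformly to an entire function bounded by $C(2+|z|)^2e^{2|z|}$. Therefore $p_i^{(j)}(0)\to d_j$ along this subsequence. Cauchy's estimate gives $|d_j|\le C_\epsilon(2+\epsilon)^j/j!$ for every $\epsilon>0$. By (9), $p_i$ converges locally uniformly to $p_\infty(t)=\sum d_jt^j/j!$. Finally,

$$|p_\infty(r^2)|\le C_\epsilon\sum_{j\ge0}\frac{(2+\epsilon)^j|r|^{2j}}{(j!)^2}\le C_\epsilon\,e^{2\sqrt{2+\epsilon}\,|r|}.\qquad\square$$

The next two proofs share a change of scale. For $\theta\ge0$, put $T=\Sigma+\theta k$ and

$$\tilde S=\frac{S+\theta}{T},\qquad\tilde p(t)=e^{-\theta t/T}p(t/T),\qquad\tilde\mu(dt)=\tilde w(t)\,dt=\frac{e^{\theta t/T}w(t/T)}{T\,M(1/T)}\,dt .$$

The set $\tilde S$ has sum $1$. The map $p\mapsto\tilde p$ is a bijection from $\mathcal E_S$ onto $\mathcal E_{\tilde S}$ that preserves admissibility, and

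$$\int|\tilde p|\,d\tilde\mu=\frac{\int|p|\,d\mu}{M(1/T)},\qquad\lambda(\tilde S,\tilde\mu)=\frac{\psi_S-\varphi}{M(1/T)}. \tag{10}$$

As $T\to\infty$, we have $\tilde w(t)\to\alpha t^{\alpha-1}$ and $\tilde\mu((0,t))\to t^\alpha$ for each $t>0$.

Suppose that

$$\liminf_{t\to\infty}e^{\theta t}w(t)>0, \tag{11}$$

which is true under (A) for $\theta=1$. Then $te^{\theta t}w(t)/M(t)$ is bounded away from zero on $(0,\infty)$. So is $M(t_0/T)/M(1/T)$ for $T\ge1$. Hence $t\tilde w(t)\ge c>0$ for all $t\ge t_0$, and Lemma 2 (i) gives

$$\|\tilde p\|_*\le C\int|\tilde p|\,d\tilde\mu, \tag{12}$$

where $C$ depends only on $F$ and $\theta$.

*Proof of Theorem 2.* The upper bound in (i) follows from Theorem 1 and (6). For the rest take $\theta=1$, so that $\Sigma\le T\le2\Sigma$. By (6), $M(1/T)$ is at least a fixed multiple of $L_\mu(\Sigma)$. Combining this with (10), (12) and Lemma 2 (i), we obtain $c>0$ such that

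$$c\,L_\mu(\Sigma)\,|p(0)|\le\int|p|\,d\mu\qquad\text{for all }p\in\mathcal E_S .$$

Restricting to admissible $p$ completes (i). By the Hahn–Banach theorem in $L^1(\mu)$, there is a function $h$ with $|h|\le1$ and $\int ph\,d\mu=cL_\mu(\Sigma)p(0)$ for all $p\in\mathcal E_S$. The measure

$$\{\varphi+\eta cL_\mu(\Sigma)\}\,\delta_0+(1-\eta h)\,\mu$$

is nonnegative, and its Laplace transform equals $\varphi_s$ at each $s\in S$. The associated cost law proves (ii). $\square$

Part (ii) shows that the rate is not a consequence of insisting on an upper bound. It persists for methods that may err in either direction and that know $\rho$.

**Corollary 1.** *Let $\mathcal F_\rho$ be the class of cost laws with $Q_\gamma-\varphi\le\gamma^{1/\rho}$ for all $\gamma\in(0,1)$. There are $c,C>0$, depending only on $\rho$, such that for every $S$ and every function $D$ on $\mathbb R^k$,*

$$\sup_{F\in\mathcal F_\rho}\big|D\big((\varphi_s)_{s\in S}\big)-\varphi\big|\ge c\,\Sigma^{-1/\rho},\qquad\sup_{F\in\mathcal F_\rho}(\psi_S-\varphi)\le C\,\Sigma^{-1/\rho}.$$

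*Proof.* On $\mathcal F_\rho$ we have $M(t)\le t^\alpha$, so $L_\mu(s)\le\Gamma(1+\alpha)s^{-\alpha}$. Theorem 1 with $b=\alpha$ gives the second inequality. For the first, apply Theorem 2 (ii) with $\eta=1$ to the law with $Q_\gamma=\gamma^\alpha/2$. Both laws belong to $\mathcal F_\rho$ and give the same value of $D$. By (6), their endpoints differ by at least a fixed multiple of $\Sigma^{-\alpha}$. $\square$

We now identify the exact constant. When the average order $\Sigma/k$ stays bounded, the upper tail of the costs plays a role, through the following condition.

**(B)** *$\log f(x)/\log\bar F(x)\to1-\kappa$ as $x\uparrow\omega$, for some $\kappa\in[0,1]$.*

For instance, $\kappa=1$ if $f$ has a positive limit at $\omega$.

**Theorem 3.** *Assume (A), and let $S$ run through a sequence of sets with $\max S/\Sigma\to0$.*

*(i) If $\Sigma/k\to\infty$, then*

$$\frac{\psi_S-\varphi}{\varphi_\Sigma-\varphi}\longrightarrow2^{1/\rho}\,\Gamma(1+1/\rho).$$

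*(ii) If (B) holds, then, with no condition on $\Sigma/k$,*

$$\frac{\psi_S-\varphi}{\varphi_{\Sigma+\kappa k}-\varphi}\longrightarrow2^{1/\rho}\,\Gamma(1+1/\rho).$$

The proof uses one known extremal result. Let $j_\alpha(r)=\Gamma(1+\alpha)(2/r)^\alpha J_\alpha(r)$ be the normalized Bessel function, and let $\alpha,\tau>0$. If $g$ is entire of exponential type at most $2\tau$, nonnegative on $\mathbb R$, and $g(0)=1$, then

$$\alpha\int_{\mathbb R}g(r)|r|^{2\alpha-1}dr\ge\Gamma(1+\alpha)^2(2/\tau)^{2\alpha},\quad\text{with equality for }g(r)=j_\alpha(\tau r)^2. \tag{13}$$

This comes from the work of Holt and Vaaler (1996). The inequality is also the limiting case $\lambda\to\infty$ of Carneiro and Littmann (2014, Theorem 2 (iii)), and the equality case is the identity $\int_0^\infty J_\alpha(r)^2r^{-1}dr=1/(2\alpha)$.

*Proof of Theorem 3.* Put $\Lambda=2^\alpha\Gamma(1+\alpha)^2$. Since all orders are at least $1$, we have $\Sigma\to\infty$. For each fixed $\theta\ge0$, it follows that $T\to\infty$ and $\max\tilde S\to0$.

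*Step 1: if $\theta$ satisfies (11), then $\liminf\lambda(\tilde S,\tilde\mu)\ge\Lambda$.* Pass to a subsequence along which the lower limit, assumed finite, is attained. Choose admissible $\tilde p$ with $\int\tilde p\,d\tilde\mu\le\lambda(\tilde S,\tilde\mu)+o(1)$. By (12) and Lemma 2 (ii), a further subsequence converges to some $p_\infty$, which is nonnegative on $[0,\infty)$ and has $p_\infty(0)=1$. Fatou's lemma and (13) with $\tau=\sqrt2$ give

$$\liminf\lambda(\tilde S,\tilde\mu)\ge\int_0^\infty p_\infty(t)\,\alpha t^{\alpha-1}dt=\alpha\int_{\mathbb R}p_\infty(r^2)|r|^{2\alpha-1}dr\ge\Lambda .$$

*Step 2: if $\int e^{\theta t}\mu(dt)<\infty$, then $\limsup\lambda(\tilde S,\tilde\mu)\le\Lambda$.* Fix $b>\alpha$. The relations (6) also hold for the finite measure $e^{\theta t}\mu(dt)$, whose distribution function is equivalent to $M$ at $0$. Hence $\|\tilde\mu\|_b$ stays bounded. Apply Lemma 1 to $(\tilde S,\tilde\mu)$, and let $\nu$ and $B$ be as given there. Then $\|\nu\|_b$ stays bounded too. On $\operatorname{Re}z\ge1$, we have $|B|\le1$ and $B(z)\to e^{-2(z-1)}$ pointwise, because the elements of $S'$ tend uniformly to $0$ and their sum tends to $1$.

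Choose $\tau,\epsilon>0$ with $u_0:=(\tau+\epsilon)^2<2$. Let $\chi$ be the square of the characteristic function of a smooth even probability density supported in $[-\epsilon,\epsilon]$, and set $g(r)=j_\alpha(\tau r)^2\chi(r)$. This function is even and entire, and satisfies $|g(r)|\le e^{2\sqrt{u_0}|\operatorname{Im}r|}$. On $\mathbb R$ it is nonnegative and rapidly decreasing, with $g(0)=1$.

Take an integer $\beta>2b$. The integrable function $x\mapsto g(|x|)$ on $\mathbb R^{2\beta+2}$ has the entire extension $g(\sqrt{\zeta\cdot\zeta})$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. By the Paley–Wiener–Schwartz theorem, its Fourier transform is supported in the ball of radius $2\sqrt{u_0}$. Radial Fourier inversion provides a bounded function $h$ with

$$g(\sqrt t)=\int_0^{u_0}h(u)\,\frac{u^\beta}{\beta!}\,j_\beta(2\sqrt{ut})\,du .$$

Termwise integration shows that $u^\beta j_\beta(2\sqrt{ut})/\beta!$, as a function of $u$, has Laplace transform $z^{-\beta-1}e^{-t/z}$. Therefore, for every $A\ge1$,

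$$g(\sqrt t)=\frac1{2\pi i}\int_{\operatorname{Re}z=A}e^{-t/z}\,z^{-\beta-1}\Big\{\int_0^{u_0}h(u)e^{uz}du\Big\}dz .$$

We integrate this against the finite signed measure $\nu-\tilde\mu$, and use Fubini's theorem and (4). This gives

$$\Big|\int g(\sqrt t)\,(\nu-\tilde\mu)(dt)\Big|\le Ce^{u_0A}\int_{\operatorname{Re}z=A}|z|^{2b-\beta-1}|B(z)|\,|dz|,$$

where $C$ depends on neither $A$ nor $S$. By dominated convergence, the upper limit of the right-hand side is at most $C'e^{u_0A-2(A-1)}$. Since $u_0<2$ and $A$ is arbitrary, the left-hand side tends to $0$.

Next, $\tilde\mu((0,t))\to t^\alpha$, and $\tilde\mu((0,t))\le eL_{\tilde\mu}(1/t)\le Ct^b$ for $t\ge1$. As $g$ is continuous and rapidly decreasing, we conclude that

$$\lambda(\tilde S,\tilde\mu)\le\nu(\{0\})\le\int g(\sqrt t)\,\nu(dt)\longrightarrow\int_0^\infty g(\sqrt t)\,\alpha t^{\alpha-1}dt .$$

The limit is at most $\Gamma(1+\alpha)^2(2/\tau)^{2\alpha}$, by $\chi\le1$ and the equality case of (13). Letting $\tau\uparrow\sqrt2$ completes this step.

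*Step 3.* For (i), use $\theta=1$ in Step 1 and $\theta=0$ in Step 2. Since $\Sigma+k\sim\Sigma$, (10) gives $\psi_S-\varphi\sim\Lambda M(1/\Sigma)$, and (6) concludes.

For (ii), condition (B) means that $w(t)=e^{-\kappa t+o(t)}$ as $t\to\infty$. We may thus use $\theta=\kappa+\epsilon$ in Step 1 and $\theta=\max(\kappa-\epsilon,0)$ in Step 2. As $k\le\Sigma$, both values of $T$ lie between $(1-\epsilon)(\Sigma+\kappa k)$ and $(1+\epsilon)(\Sigma+\kappa k)$. Regular variation of $M$ and $\epsilon\downarrow0$ give $\psi_S-\varphi\sim\Lambda M(1/(\Sigma+\kappa k))$, and (6) concludes again. $\square$

The condition $\Sigma/k\to\infty$ holds automatically for integer orders, since then $\Sigma\ge k(k+1)/2$. Part (ii) describes an effect that needs fractional orders. When many orders are crowded into a bounded interval, the leading constant in the error at the *lower* endpoint depends on the *upper* tail of the costs.

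## 4 Nonparametric estimation

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. Put $\pi_y=\mathbb P(Y\ge y)$, and let $N$ be the number of observations with $Y_i\ge y$. Given $N$, their costs form a random sample from $F$, with empirical distribution function $\hat F$. Replacing $F$ by $\hat F$ in (1) gives the empirical extremiles $\hat\varphi_s$, and inserting these into Definition 1 gives $\hat\psi_S$.

The estimator $\hat\psi_S$ uses only the $k$ numbers $\hat\varphi_s$, $s\in S$. It satisfies $\hat\varphi\le\hat\psi_S\le\hat\varphi_{\max S}$. By the proof of Proposition 1, it lies strictly above the FDH estimator when $\hat F$ has more than $(k+1)/2$ support points. We begin with a fixed set of orders.

**Theorem 4.** *Suppose that $k=2l+1$ and that $F$ has infinite support. Let $P(u)=\sum c_su^s$ correspond to the minimizer in Proposition 2. Then $\sqrt n(\hat\psi_S-\psi_S)$ converges in distribution to a centered normal law with variance*

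$$\pi_y^{-1}\operatorname{Var}\Big(\int_\varphi^XP'(\bar F(x))\,dx\ \Big|\ Y\ge y\Big).$$

*Proof.* By Proposition 2, $\varphi_s=\psi_S+\sum_{i=1}^lw_ie^{-st_i}$ for $s\in S$, with positive weights $w_i$ and distinct $t_i>0$. View the right-hand side as a function of $(\psi_S,w_1,\dots,w_l,t_1,\dots,t_l)$. Its Jacobian matrix is nonsingular, for otherwise a nonzero element of $\mathcal E_S$ would have a zero at $0$ and $l$ double zeros.

Every nearby vector of extremiles thus has a representation of the same form. By the argument for Proposition 2 (i), its first parameter is the pooled value. So the pooled value is locally a smooth function of the extremiles. Its gradient is the first row of the inverse Jacobian, which is $(c_s)_{s\in S}$.

Now $u\mapsto u^s$ is continuously differentiable on $[0,1]$, and $\sup|\hat F-F|=O_p(n^{-1/2})$. It follows that

$$\hat\psi_S-\psi_S=\int_\varphi^\omega P'(\bar F(x))\{F(x)-\hat F(x)\}\,dx+o_p(n^{-1/2}).$$

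The central limit theorem and $N/n\to\pi_y$ finish the proof. $\square$

Next we let the orders grow. The weights $c_s$ can then be large, but Theorem 1 applies to $\hat F$ and controls the estimator without reference to them. Let $W_\rho(x)=1-\exp(-x^\rho)$, $x\ge0$. A cost law lies in the minimum domain of attraction of $W_\rho$ exactly when $M$ is regularly varying at $0$ with index $1/\rho$, and this suffices for (6).

**Theorem 5.** *Suppose that $F$ is in the minimum domain of attraction of $W_\rho$, and let $b>1/\rho$. There is a constant $C$, depending only on $F$ and $b$, such that for every nonrandom $S$ and every $N\ge1$,*

$$\mathbb E(\hat\psi_S-\varphi\mid N)\le C\,(\varphi_{\min(\Sigma,N)}-\varphi),$$

$$\mathbb E(\hat\psi_S-\hat\varphi\mid N)\le C\,(N/\Sigma)^b(\varphi_N-\varphi)\qquad\text{if }\Sigma\ge N.$$

*In particular, if $a_n^{-1}(\hat\varphi-\varphi)\xrightarrow{d}W_\rho$ and $\Sigma/n\to\infty$, then $a_n^{-1}(\hat\psi_S-\varphi)\xrightarrow{d}W_\rho$.*

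*Proof.* We condition on $N$. For $0<s\le N$,

$$\mathbb E\{1-\hat F(x)\}^s\le\mathbb Ee^{-s\hat F(x)}=\{1-F(x)(1-e^{-s/N})\}^N\le e^{-sF(x)/2}.$$

Hence $\mathbb E(\hat\varphi_s-\varphi)\le\int_\varphi^\omega e^{-sF(x)/2}dx$. By Karamata's theorem, this integral is equivalent to $2^\alpha L_\mu(s)$ as $s\to\infty$. It is therefore at most $CL_\mu(s)$ for all $s>0$.

For $1\le r\le N$, set $V(r)=\sup_{0<s\le r}(s/r)^b(\hat\varphi_s-\varphi)$. Since $\hat\varphi_s$ is nonincreasing in $s$, (6) with an exponent $b'\in(\alpha,b)$ gives

$$\mathbb EV(r)\le\sum_{i\ge0}2^{-ib}\,\mathbb E(\hat\varphi_{r/2^{i+1}}-\varphi)\le CL_\mu(r).$$

We also have $\hat\varphi-\varphi\le V(r)$. If $\Sigma\le N$, Theorem 1 for $\hat F$ gives $\hat\psi_S-\hat\varphi\le C_bV(\Sigma)$.

Suppose that $\Sigma\ge N$. As $1-\hat F\le1-1/N$ on $[\hat\varphi,\infty)$, we have $\hat\varphi_s-\hat\varphi\le e^{1-s/N}(\hat\varphi_N-\hat\varphi)$ for $s\ge N$. The function $x^be^{1-x}$ is bounded on $[1,\infty)$, so Theorem 1 gives $\hat\psi_S-\hat\varphi\le C(N/\Sigma)^bV(N)$. Both inequalities of the theorem follow.

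Finally, convergence of types gives $a_n\sim M(1/(n\pi_y))$. By (6) and $N/n\to\pi_y$, the ratio $(\varphi_N-\varphi)/a_n$ converges almost surely to a finite limit. The second inequality then shows that $\hat\psi_S-\hat\varphi=o_p(a_n)$ when $\Sigma/n\to\infty$. $\square$

Daouia and Gijbels (2011, Theorem 2) reach the FDH limit with a single order of size at least a multiple of $n\log n$. By Theorem 5, the orders $1,\dots,m$ jointly reach it whenever $m/\sqrt n\to\infty$. Orders confined to $[1,2]$ also reach it whenever $k/n\to\infty$.

## 5 Numerical illustration

Let $(Y,X)$ be uniform on the triangle $0\le y\le x\le1$. Then $\varphi(y)=y$ and $F_y(x)=\{(x-y)/(1-y)\}^2$, so $\rho=2$. For integer $s$,

$$\varphi_s(y)=y+(1-y)e_s,\qquad e_s=\prod_{j=1}^s\frac{2j}{2j+1}.$$

Take $S=\{1,\dots,m\}$ with $m=2l+1$. Then (3) is an endpoint value of the Christoffel function of a Jacobi weight. The classical formula (Szegő, 1975, Section 4.5) gives $\psi_S(y)=y+(1-y)e_le_{l+1}$. Table 1 reports the resulting errors. The last column approaches the limit $\sqrt{\pi/2}\approx1.25$ given by Theorem 3.

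| $m$ | $\Sigma$ | $\varphi_m-\varphi$ | $\psi_S-\varphi$ | $\varphi_\Sigma-\varphi$ | $(\psi_S-\varphi)/(\varphi_\Sigma-\varphi)$ |
|---|---|---|---|---|---|
| 3 | 6 | 0.457 | 0.356 | 0.341 | 1.04 |
| 5 | 15 | 0.369 | 0.244 | 0.223 | 1.09 |
| 11 | 66 | 0.259 | 0.126 | 0.108 | 1.16 |
| 21 | 231 | 0.190 | 0.070 | 0.058 | 1.20 |
| 51 | 1326 | 0.123 | 0.030 | 0.024 | 1.23 |

Table 1: *Distances to the full frontier at $y=0$ in the triangular model, for $S=\{1,\dots,m\}$.*

For a second example, let $F$ be uniform on $[0,1]$, so that $\rho=\kappa=1$ and $\varphi_s=1/(s+1)$. For an odd number $k$ of equally spaced orders, the matrix in (3) is a Cauchy matrix. Summing the entries of its inverse gives

$$\psi_S=\frac{2k}{(k+1)(\Sigma+k)}.$$

This agrees with Theorem 3 (ii). It also shows that the term $\kappa k$ cannot be dropped when the orders stay bounded.

## 6 Conclusions

We have measured what finitely many extremile-based frontiers jointly say about the full cost frontier. Under (A), the answer depends on the orders only through their sum, up to constant factors. Under the conditions of Theorem 3, the spacing of the orders does not even affect the leading constant. Lower orders are therefore not redundant: pooling the first $m$ expected minima reduces the error from order $m^{-1/\rho}$ to order $m^{-2/\rho}$ when the lower tail is of power type. Crowding the orders together brings no further gain in rate.

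The sharpness statements concern one output level at a time, and they do not exploit restrictions linking different values of $y$. For the estimator, we have shown that $\Sigma/n\to\infty$ is sufficient for the FDH limit, and we do not claim that it is necessary. Its limit law for growing sets with $\Sigma=O(n)$ and its behavior in the presence of outliers remain to be studied.
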